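# Multiplicative multisplitting methods for the linear complementarity problem beyond H-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\in\mathbb R^{n\times n}$ have positive diagonal, let $J$ be its Jacobi matrix, and let $\nu(J)$ be the infimum of the spectral norm of $WJW^{-1}$ over positive diagonal matrices $W$. We prove that if $\nu(J)<1/(6\ln(24n))$, then the multiplicative Schwarz method for the linear complementarity problem converges linearly for all data, starting points, coverings and orders. Weighted Jacobi steps may be mixed in. The rate does not depend on the number of subdomains or on their overlap, and $A$ need be neither symmetric nor an $H$-matrix. For this family of methods the criterion is necessary up to the logarithm: if $\nu(J)\ge5$, some sweep of Jacobi steps diverges for the linear system. The logarithm cannot be removed. The convergence theorem extends to nonlinear maps with Euclidean Lipschitz constant below the same threshold.

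## 1. Introduction

Given $A\in\mathbb R^{n\times n}$, $F\in\mathbb R^n$ and an obstacle $\phi$, the linear complementarity problem (LCP) asks for $x\in\mathbb R^n$ with

$$x\ge\phi,\qquad Ax-F\ge0,\qquad (x-\phi)^T(Ax-F)=0. \tag{1.1}$$

We allow $\phi_j=-\infty$, in which case the $j$th condition reads $(Ax-F)_j=0$. Thus (1.1) contains the linear system

$$Ax=F. \tag{1.2}$$

Splitting methods are a standard tool for (1.1); see [1]. Yang and Li [2] introduced a multiplicative multisplitting method, which applies a sequence of splittings and accepts a weighted part of each correction. It contains the multiplicative Schwarz method and carries the algebraic theory of [3,4] over from (1.2) to (1.1).

Throughout, $D=\operatorname{diag}(A)$ is assumed positive, and $J=I-D^{-1}A$. The matrix $A$ is an $H_+$-matrix exactly when $\rho(|J|)<1$. We shall work instead with

$$\nu(J)=\inf\{\|WJW^{-1}\|:\ W\text{ positive diagonal}\},$$

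where $\|\cdot\|$ is the spectral norm. This quantity takes account of cancellation between entries and can be smaller than $\rho(|J|)$ by a factor of order $\sqrt n$.

Convergence for arbitrary subdomains is known for two main classes. If $A$ is symmetric positive definite, each Schwarz step lowers an energy; see [5], and [6] for a recent sharp estimate. If $A$ is an $H_+$-matrix, each sweep contracts a weighted max-norm [2]. Chazan and Miranker [7] showed that $\rho(|J|)<1$ is also necessary when different components may be read with different delays, but multiplicative methods have no such delays. For iterations without delays, Kozyakin [8] showed that stability under all orders has in general no semialgebraic description.

The results we know outside these two classes restrict the order or the decomposition. Euclidean contractivity suffices for random orders [9]. Cai and Widlund [10] treat nonsymmetric elliptic equations using a coarse space. If a sweep for (1.2) visits each index exactly once, the logarithmic bound for triangular truncation [11] shows that $\|J\|\le c/\ln n$ suffices; this bound is the basis of [12,13]. With overlap, however, an index may be visited arbitrarily often in one sweep, and that argument deteriorates with the number of visits. To our knowledge, the best condition on $\|J\|$ alone that was known to cover all coverings is of order $n^{-1/2}$, and comes from $\rho(|J|)\le\sqrt n\,\|J\|$.

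The aim of this paper is to determine the correct condition. Put

$$\Gamma_n=6\ln(24n).$$

We prove the following.

* If $\Gamma_n\nu(J)<1$, every multiplicative method made of Schwarz steps and weighted Jacobi steps converges linearly for every LCP. The same theorem covers $H_+$-matrices (Theorem 3.5).
* If $\nu(J)\ge5$, some sweep of Jacobi steps diverges for (1.2). If $A$ is two-cyclic and $\nu(J)\ge9$, some Schwarz sweep diverges (Theorem 5.3).
* The threshold $1/\Gamma_n$ cannot be replaced by any number larger than $\pi/\ln n$ (Theorem 5.4).
* Some restriction on the splittings is unavoidable. If all the compatible splittings of [2] are admitted, then convergence requires $\rho(|J|)\le8$ (Theorem 5.3).

The convergence proof measures the whole history of the error, using a seminorm that does not increase when a component is resampled in time. The seminorm is built from the truncated variation [14] and is a form of the interpolation norms of Pisier and Xu [15]. The main step is to show that it is invariant under rotations up to a factor $O(\log n)$. Half of this step is a dyadic argument of Rademacher–Menshov type.

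Section 2 describes the method and the seminorm. Section 3 proves the general convergence theorem. Section 4 applies it to the Schwarz method, including a shifted version for arbitrary positive definite matrices. Section 5 proves the necessary conditions.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|\cdot|$ for the entrywise absolute value, and $a_+=\max(a,0)$. Let $S=\{1,\dots,n\}$. For $U\subset S$, the diagonal matrix $E_U$ has ones on $U$ and zeros elsewhere. We call $A$ *two-cyclic* if $S$ has a partition $S_1\cup S_2$ for which both principal submatrices of $A$ are diagonal.

The following is the method of [2], with the number of steps allowed to vary between sweeps.

**Algorithm 1** (Multiplicative multisplitting method).

Step 1: Choose $x^0\in\mathbb R^n$ and set $k=0$.

Step 2: Choose splittings $A=B_{k,i}-C_{k,i}$ and diagonal weights $0\le E_{k,i}\le I$, $i=1,\dots,m_k$, with $\sum_iE_{k,i}\ge I$. Set $z^{k,0}=x^k$. For $i=1,\dots,m_k$, let $y$ solve (1.1) with $B_{k,i}$ in place of $A$ and $F+C_{k,i}z^{k,i-1}$ in place of $F$, and put
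$$z^{k,i}=z^{k,i-1}+E_{k,i}(y-z^{k,i-1}).$$

Step 3: Set $x^{k+1}=z^{k,m_k}$, increase $k$ by one, and return to Step 2.

One execution of Step 2 is a *sweep*. We distinguish two kinds of steps.

* A *Jacobi step* has $B_{k,i}=D$ and an arbitrary weight.
* A *Schwarz step* on $U\subset S$ has weight $E_U$, and $B_{k,i}$ agrees with $A$ on $U\times U$ and with $D$ elsewhere. It solves the LCP in the unknowns of $U$ with the others fixed.

When all steps are Schwarz steps, Algorithm 1 is the *multiplicative Schwarz method*. The condition on the weights then says that the subdomains of each sweep cover $S$.

A *path* is a finite sequence $f=(f(0),\dots,f(T))$ in a Euclidean space. A *time change* of $f$ is a path $f\circ\tau$, where $\tau:\{0,\dots,T'\}\to\{0,\dots,T\}$ is nondecreasing.

**Definition 2.1.** For a path $f$ and $\lambda\ge0$, let

$$V_\lambda(f)=\max_{t_0<\dots<t_r}\ \sum_{a=1}^r\big(\|f(t_a)-f(t_{a-1})\|-\lambda\big)_+,\qquad [f]^2=2\int_0^\infty V_\lambda(f)\,d\lambda .$$

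For a path $y$ in $\mathbb R^n$ with scalar components $y_j$, let

$$[\![y]\!]^2=\sum_{j=1}^n[y_j]^2 .$$

For a map $G:\mathbb R^n\to\mathbb R^{n'}$, and in particular for a matrix, $\gamma(G)$ is the least $\gamma\in[0,\infty]$ such that $[\![G\circ y]\!]\le\gamma[\![y]\!]$ for all paths $y$.

**Lemma 2.2.** *Let $f,g$ be paths of the same length.*

1. *$V_{\lambda+\mu}(f+g)\le V_\lambda(f)+V_\mu(g)$, and $[\cdot]$ is a seminorm that vanishes on constant paths.*
2. *$\|f(t)-f(s)\|\le[f]$ for all $s,t$. If $T=1$, then $[f]=\|f(1)-f(0)\|$.*
3. *If $\|g(t)-g(s)\|\le L\|f(t)-f(s)\|$ for all $s,t$, then $[g]\le L[f]$.*
4. *A time change increases neither $V_\lambda$ nor $[\cdot]$.*
5. *If $f$ takes the constant values $c_1,\dots,c_r$ on consecutive intervals partitioning its time range, then $V_0(f)\le2\sum_a\|c_a\|$ and $[f]^2\le4\sum_a\|c_a\|^2$.*

**Proof.** The first inequality follows from $(a+b-\lambda-\mu)_+\le(a-\lambda)_++(b-\mu)_+$. Splitting $\lambda$ into $\alpha\lambda$ and $(1-\alpha)\lambda$ gives
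$$[f+g]^2\le[f]^2/\alpha+[g]^2/(1-\alpha).$$
The infimum over $\alpha\in(0,1)$ is the triangle inequality. Homogeneity follows from $V_{|c|\lambda}(cf)=|c|V_\lambda(f)$. Parts 2–4 follow directly from the definition and homogeneity.

For part 5 we may assume $f=(c_1,\dots,c_r)$, by part 4. Each value enters at most two increments of a partition, so $V_\lambda(f)\le2\sum_a(\|c_a\|-\lambda/2)_+$. Setting $\lambda=0$ gives the first bound, and integrating gives the second. ∎

Two known results will be needed in Section 5.

**Lemma 2.3** ([16,17]). *Suppose that every product of members of a finite set of real square matrices has spectral radius at most $1$. Then for each $\varepsilon>0$ there is a vector norm in which every member has operator norm at most $1+\varepsilon$.*

A norm on $\mathbb R^n$ is *absolute* if it is invariant under changes of sign of the components. Such a norm is monotone on the nonnegative vectors.

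**Lemma 2.4** (Krivine; see [18, Theorem 1.f.14]). *If a matrix $X$ has operator norm at most $c$ in an absolute norm $\|\cdot\|_*$, then for any vectors $v_1,\dots,v_r$,*

$$\Big\|\Big(\sum_a|Xv_a|^2\Big)^{1/2}\Big\|_*\le K_G\,c\,\Big\|\Big(\sum_a|v_a|^2\Big)^{1/2}\Big\|_* .$$

*Squares and roots are taken componentwise, and $K_G<1.8$ is the real Grothendieck constant.*

## 3. Convergence of the multiplicative multisplitting method

The seminorm $[\![y]\!]$ behaves well when each component has its own time change. The seminorm $[y]$ behaves well under Euclidean Lipschitz maps. We first compare the two, with constants independent of the length of the path.

**Lemma 3.1.** *Every path $y$ in $\mathbb R^n$ satisfies $[y]^2\le\ln(1+2\sqrt n)\,[\![y]\!]^2$.*

**Proof.** Let $\alpha=1/(2\sqrt n)$. For $d\in\mathbb R^n$ and $\lambda>0$, put $b_j=(|d_j|-\alpha\lambda)_+$ and $c_j=\min(b_j,\lambda)$. Then

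$$\|d\|\le\frac\lambda2+\|b\|\le\frac\lambda2+\|c\|+\sum_j(b_j-\lambda)_+\le\lambda+\sum_j\Big(\frac{c_j^2}{2\lambda}+(b_j-\lambda)_+\Big).$$

The $j$th term of the last sum equals $\int_0^1(b_j-s\lambda)_+\,ds$. Hence

$$(\|d\|-\lambda)_+\le\sum_j\int_\alpha^{1+\alpha}(|d_j|-s\lambda)_+\,ds .$$

Applying this to the increments of $y$ along a partition gives

$$V_\lambda(y)\le\sum_j\int_\alpha^{1+\alpha}V_{s\lambda}(y_j)\,ds .$$

Integration in $\lambda$ yields $[y]^2\le[\![y]\!]^2\int_\alpha^{1+\alpha}ds/s$, which is the assertion. ∎

**Lemma 3.2.** *Every path $y$ in $\mathbb R^n$ satisfies $[\![y]\!]^2\le72\log_2(8\sqrt n)\,[y]^2$.*

**Proof.** We decompose $y$ into scales. Choose an integer $l_0$ such that every nonzero increment $y(t)-y(t-1)$ has norm greater than $2^{l_0}$. Put $y^l=y$ for $l\le l_0$. For $l>l_0$, define $y^l(0)=y(0)$ and

$$y^l(t)=\begin{cases}y^{l-1}(t),&\text{if }\|y^{l-1}(t)-y^l(t-1)\|>2^l,\\ y^l(t-1),&\text{otherwise.}\end{cases}$$

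Then $u^l=y^{l-1}-y^l$ satisfies $\|u^l(t)\|\le2^l$ for all $t$. It follows that $y^l$ can jump only when $y^{l-1}$ jumps. By induction, $y^l(t)=y(t)$ at each jump time of $y^l$. For large $l$ the path $y^l$ is constant, so
$$y=y(0)+\sum_lu^l,$$
with finitely many nonzero terms.

Let $N_l$ be the number of jumps of $y^l$. Each has norm greater than $2^l$, so $V_\lambda(y)\ge N_l(2^l-\lambda)$. Integrating over the disjoint intervals $(2^l/3,\,2^{l+1}/3)$ gives $\sum_{l\in\mathbb Z}4^lN_l\le3[y]^2$. With $M_l=N_{l-1}-N_l\ge0$, we obtain

$$\sum_l4^lM_l=3\sum_l4^lN_l\le9[y]^2. \tag{3.1}$$

The jumps of $y^{l-1}$ divide time into $N_{l-1}+1$ intervals, on each of which $u^l$ is constant. It vanishes on the first interval and on the $N_l$ intervals that begin with a jump of $y^l$. Thus it is nonzero on at most $M_l$ intervals. Lemma 2.2(5), applied to each component, gives

$$[\![u^l]\!]^2\le4\cdot4^lM_l,\qquad\sum_jV_0(u_j^l)\le2\sqrt n\,2^lM_l. \tag{3.2}$$

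Fix an integer $p\ge1$, and let $2^k\le\lambda<2^{k+1}$. The path $\sum_{l\le k-3}u^l$ is bounded in norm by $2^{k-2}\le\lambda/4$, so $V_{\lambda/2}$ vanishes on each of its components. We divide the other half of $\lambda$ equally among the next $p$ scales. By Lemma 2.2(1),

$$V_\lambda(y_j)\le\sum_{l=k-2}^{k+p-3}V_{\lambda/(2p)}(u_j^l)+\sum_{l\ge k+p-2}V_0(u_j^l).$$

A given $l$ occurs in the second sum only if $\lambda<2^{l-p+3}$. Sum over $j$, integrate in $\lambda$, and use (3.2) and (3.1):

$$
\begin{aligned}
[\![y]\!]^2&\le2p\sum_l[\![u^l]\!]^2+2\sum_l2^{l-p+3}\sum_jV_0(u^l_j)\\
&\le\big(8p+32\sqrt n\,2^{-p}\big)\sum_l4^lM_l\\
&\le72\big(p+4\sqrt n\,2^{-p}\big)[y]^2 .
\end{aligned}
$$

Take the integer $p=\log_2(2\sqrt n)+\xi$ with $0\le\xi<1$. By convexity $\xi+2^{1-\xi}\le2$, so $p+4\sqrt n\,2^{-p}\le\log_2(8\sqrt n)$. ∎

**Lemma 3.3.**

1. *If $G:\mathbb R^n\to\mathbb R^n$ has least Euclidean Lipschitz constant $L$, then $L\le\gamma(G)\le\Gamma_nL$.*
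2. *Every matrix $X$, square or not, satisfies $\gamma(X)\le\||X|\|$.*
3. *With the infimum taken over positive diagonal $W$,*
$$\inf_W\gamma(WJW^{-1})\le\min\{\rho(|J|),\ \Gamma_n\nu(J)\}.$$

**Proof.** Paths with two points give $L\le\gamma(G)$. Lemmas 3.2, 2.2(3) and 3.1, used in that order, give

$$\gamma(G)^2\le\frac{72}{\ln2}\ln(8\sqrt n)\ln(3\sqrt n)\,L^2\le\frac{18}{\ln2}\ln^2(24n)\,L^2\le\Gamma_n^2L^2 .$$

Part 2 follows from $[(Xy)_i]\le\sum_j|X_{ij}|\,[y_j]$.

In part 3, the bound $\Gamma_n\nu(J)$ comes from part 1. For the other bound, let $s>\rho(|J|)$. The vectors $u=(sI-|J|)^{-1}\mathbf 1$ and $v=(sI-|J|^T)^{-1}\mathbf 1$ are positive, with $|J|u\le su$ and $|J|^Tv\le sv$. Put $W_{jj}=\sqrt{v_j/u_j}$, $w_j=\sqrt{u_jv_j}$ and $X=W|J|W^{-1}$. Then $Xw\le sw$ and $X^Tw\le sw$, so $\|X\|\le s$ by the Schur test. Part 2 completes the proof. ∎

We now consider any sequence $z^0,z^1,\dots$ in $\mathbb R^n$ that satisfies

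$$z_j^t=(1-\theta_j^t)z_j^{t-1}+\theta_j^t\,G_j\big(z^{\sigma_j(t)}\big),\qquad t\ge1,\ j\in S. \tag{3.3}$$

Here $0\le\theta_j^t\le1$, and each $\sigma_j$ is a nondecreasing integer function with $0\le\sigma_j(t)\le t$. The choice $\sigma_j(t)=t$ describes an implicit step.

**Theorem 3.4.** *Let $G:\mathbb R^n\to\mathbb R^n$ satisfy $\gamma(G)\le\gamma<1$. In particular, one may take $\gamma=\Gamma_nL$ if $G$ has Euclidean Lipschitz constant $L<1/\Gamma_n$. Then $G$ has a unique fixed point $x^*$.*

*Let $(z^t)$ satisfy (3.3). Suppose that there are $q\in[0,1)$ and integers $0=t_0<t_1<\cdots$ such that*

$$\prod_{\substack{t_{b-1}<t\le t_b\\ \sigma_j(t)\ge t_{b-1}}}(1-\theta_j^t)\le q\qquad\text{for all }j\in S,\ b\ge1. \tag{3.4}$$

*Then for every $k\ge0$ and $T\ge t_k$,*

$$\|z^T-x^*\|\le\frac2{1-\gamma}\big(q+(1-q)\gamma\big)^k\,\|z^0-x^*\| .$$

**Proof.** By Lemma 3.3(1), $G$ is a contraction, so $x^*$ exists and is unique. Fix $T\ge t_k$, and put $e(t)=z^t-x^*$ and $g(t)=G(z^t)-x^*$. For a path $f$ on $\{0,\dots,T\}$ and $0\le a\le k$, write

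$$f^{(a)}=\big(0,f(t_a),f(t_a+1),\dots,f(T)\big).$$

Let $R_a=[\![e^{(a)}]\!]$, which is finite. Since $x^*+g^{(a)}=G\circ(x^*+e^{(a)})$,

$$[\![g^{(a)}]\!]\le\gamma R_a. \tag{3.5}$$

Fix $j$. We represent $e_j$ as an average of paths with weights $0$ and $1$. Let $\xi_1,\dots,\xi_T\in\{0,1\}$ be independent, with $\Pr(\xi_t=1)=\theta_j^t$. Define a random scalar path by $f(0)=e_j(0)$ and

$$f(t)=(1-\xi_t)f(t-1)+\xi_t\,g_j(\sigma_j(t)).$$

The path $g$ is deterministic, so (3.3) gives $\mathbb Ef=e_j$.

Call $b\in\{1,\dots,k\}$ successful if $\xi_t=1$ for some $t$ occurring in the product (3.4). These events are independent, and each has probability at least $1-q$. Using additional independent coins, mark some of the successful indices so that each $b$ is marked independently with probability exactly $1-q$.

If some $b\le a$ is marked, then $f^{(a)}$ is a time change of $g_j^{(b-1)}$. Indeed, for $t\ge t_a$ we have $f(t)=g_j(\sigma_j(s))$, where $s\le t$ is the last time with $\xi_s=1$. The number $\sigma_j(s)$ lies in $[t_{b-1},T]$ and is nondecreasing in $t$. Hence $[f^{(a)}]\le[g_j^{(b-1)}]$.

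In every case, $f^{(a)}$ is a time change of

$$\big(0,e_j(0),0,\dots,0\big)+\big(0,0,g_j(0),\dots,g_j(T)\big).$$

Lemma 2.2 therefore gives $[f^{(a)}]\le2|e_j(0)|+[g_j^{(0)}]$.

Among $1,\dots,a$, no index is marked with probability $q^a$, and $b$ is the last marked index with probability $(1-q)q^{a-b}$. By convexity of the seminorm,

$$[e_j^{(a)}]\le q^a\big(2|e_j(0)|+[g_j^{(0)}]\big)+(1-q)\sum_{b=1}^aq^{a-b}[g_j^{(b-1)}].$$

Take Euclidean norms over $j$ and use (3.5):

$$R_a\le q^a\big(2\|e(0)\|+\gamma R_0\big)+(1-q)\gamma\sum_{b=1}^aq^{a-b}R_{b-1}. \tag{3.6}$$

Put $M=2\|e(0)\|/(1-\gamma)$ and $\beta=q+(1-q)\gamma$. For $a=0$, (3.6) gives $R_0\le M$, and hence $2\|e(0)\|+\gamma R_0\le M$. If $R_b\le M\beta^b$ for all $b<a$, then

$$R_a\le Mq^a+M(\beta-q)\sum_{b=1}^aq^{a-b}\beta^{b-1}=M\beta^a .$$

Finally, $\|e(T)\|\le R_k$ by Lemma 2.2(2), applied to each component. ∎

We can now prove the main result for the LCP.

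**Theorem 3.5.** *Let $A$ have positive diagonal, and let $W$ be a positive diagonal matrix with $\gamma(WJW^{-1})\le\gamma<1$. Such $W$ and $\gamma$ exist if*

$$\nu(J)<\frac1{6\ln(24n)},$$

*and also if $A$ is an $H_+$-matrix. Then (1.1) has a unique solution $x^*$ for all $\phi$ and $F$. Algorithm 1 with any choice of Jacobi and Schwarz steps is well defined, and for every $x^0$,*

$$\|W(x^k-x^*)\|\le\frac2{1-\gamma}\big(q+(1-q)\gamma\big)^k\,\|W(x^0-x^*)\| .$$

*Here $q=\exp(-1)$ in general, and $q=0$ if all weights have entries $0$ or $1$.*

**Proof.** The existence of $W$ and $\gamma$ follows from Lemma 3.3(3). Problem (1.1) is equivalent to $x=G(x)$, where
$$G(x)=\max(\phi,\ Jx+D^{-1}F).$$
In the variables $v=Wx$, this map becomes

$$G_W(v)=\max\big(W\phi,\ WJW^{-1}v+WD^{-1}F\big).$$

Lemma 2.2(3), applied to each component, gives $\gamma(G_W)\le\gamma$. In particular $G_W$ is a Euclidean contraction, and it remains one when some variables are fixed. Hence (1.1) and all its subproblems have unique solutions.

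Number the steps of Algorithm 1 consecutively, and let $t_k$ be the end of the $k$th sweep. A Jacobi step is (3.3) with $\sigma_j(t)=t-1$ and with $\theta^t$ the diagonal of its weight. A Schwarz step on $U$ is (3.3) with $\sigma_j(t)=t$ and with $\theta^t$ the indicator of $U$. In any mixture of these steps, $\sigma_j$ is nondecreasing.

Within a sweep we have $\sum_t\theta_j^t\ge1$, so $\prod_t(1-\theta_j^t)\le\exp(-1)$. For weights with entries $0$ or $1$, the product vanishes. Now apply Theorem 3.4 to $G_W$ and $Wz^t$. ∎

**Remark 3.1.** Theorem 3.4 also covers asynchronous iterations with unbounded delays, provided that processor $j$ reads the whole vector at one instant $\sigma_j(t)$ and writes its results in the order of reading. With weights $0$ and $1$, condition (3.4) can be met whenever each component is updated infinitely often and $\sigma_j(t)\to\infty$. Thus the condition $\rho(|J|)<1$, which is necessary in the model of [7], is not necessary in this model; see Remark 4.1.

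## 4. Applications to the multiplicative Schwarz method

For the Schwarz method, the rate in Theorem 3.5 is explicit. For assembled matrices, the dimension can moreover be replaced by the size of an element.

**Theorem 4.1.** *Let $A$ have positive diagonal, and assume one of the following.*

1. *$W$ is positive diagonal and $\gamma=\Gamma_n\|WJW^{-1}\|<1$.*
2. *$A=\sum_eR_e^TA_eR_e$, where $R_e$ restricts a vector to at most $r$ of its components and $A_e$ has positive diagonal $D_e$. Further, $W=D^{1/2}$ and*
$$\gamma=\Gamma_r\max_e\|I-D_e^{-1/2}A_eD_e^{-1/2}\|<1 .$$

*Then for all $\phi,F,x^0$, and for arbitrary coverings that may change from sweep to sweep, the multiplicative Schwarz method satisfies*

$$\|W(x^k-x^*)\|\le\frac{2\gamma^k}{1-\gamma}\,\|W(x^0-x^*)\| .$$

**Proof.** By Theorem 3.5, it suffices to show $\gamma(WJW^{-1})\le\gamma$. In case 1 this is Lemma 3.3(1).

In case 2, stack the matrices $D_e^{1/2}R_eD^{-1/2}$ into a matrix $Y$. Then $Y\ge0$ and $Y^TY=I$, so $\gamma(Y)\le1$ and $\gamma(Y^T)\le1$ by Lemma 3.3(2). Let $X$ be block diagonal with blocks $I-D_e^{-1/2}A_eD_e^{-1/2}$. Lemma 3.3(1), applied to each block, gives $\gamma(X)\le\gamma$. Since $WJW^{-1}=Y^TXY$ and $\gamma(\cdot)$ is submultiplicative, the claim follows. ∎

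**Remark 4.1.** Let $n=2N$, let $H$ be an $N\times N$ Hadamard matrix, and put $A=I-J$ with

$$J=\frac1{2\Gamma_n\sqrt N}\begin{pmatrix}0&H\\-H^T&0\end{pmatrix}.$$

Theorem 4.1 applies with $\gamma=1/2$, although $\rho(|J|)=\sqrt N/(2\Gamma_n)\to\infty$. No positive diagonal scaling makes $A$ symmetric, because $a_{ij}a_{ji}<0$ for all coupled pairs. We have not optimized the constants. Since $\rho(|J|)\le\sqrt n\,\nu(J)$, the condition $\Gamma_n\nu(J)<1$ admits matrices outside the $H_+$ class only when $\Gamma_n<\sqrt n$, that is, for $n$ above about $5000$.

A diagonal shift makes the result applicable to every positive definite matrix. Suppose that $x^TAx\ge\mu\|x\|^2$ for all $x$, with $\mu>0$. Symmetry is not assumed. Then (1.1) is a strongly monotone variational inequality and has a unique solution $x^*$. Put

$$s=2\Gamma_n\|A\|,\qquad K=s/\mu,\qquad \ell=\lceil\log_4(32K)\rceil .$$

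The next method is an inexact proximal point iteration [19].

**Algorithm 2** (Shifted multiplicative Schwarz method).

Step 1: Choose $x^0\in\mathbb R^n$ and set $k=0$.

Step 2: Starting from $x^k$, perform $\ell$ Schwarz sweeps, with arbitrary coverings, for the LCP with matrix $A+sI$, right-hand side $F+sx^k$ and obstacle $\phi$.

Step 3: Call the result $x^{k+1}$, increase $k$ by one, and return to Step 2.

**Theorem 4.2.** *If $x^TAx\ge\mu\|x\|^2$ for all $x$, with $\mu>0$, then Algorithm 2 satisfies*

$$\|x^{k+1}-x^*\|^2\le(1-1/K)\,\|x^k-x^*\|^2 .$$

*Thus $O(K\log K\,\log(1/\varepsilon))$ sweeps reduce the error by a factor $\varepsilon\in(0,1/2)$, whatever the subdomains and their order.*

**Proof.** The shifted problem is the fixed-point problem for
$$G(z)=\max\big(\phi,\ x^k-s^{-1}(Az-F)\big).$$
Its Schwarz steps are implicit steps (3.3) for this map, and $\gamma(G)\le\Gamma_n\|A\|/s=1/2$. Let $p$ be its solution. Theorem 3.4 gives

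$$\|x^{k+1}-p\|^2\le16\cdot4^{-\ell}\|x^k-p\|^2\le\frac1{2K}\|x^k-p\|^2 .$$

Adding the variational inequalities for $p$ and $x^*$ gives $s(x^k-p)^T(p-x^*)\ge\mu\|p-x^*\|^2$. Consequently,

$$\|x^k-p\|^2+(1+2/K)\|p-x^*\|^2\le\|x^k-x^*\|^2 .$$

By the triangle and Cauchy–Schwarz inequalities,

$$\|x^{k+1}-x^*\|^2\le\Big(\frac1{2K}+\frac1{1+2/K}\Big)\|x^k-x^*\|^2 .$$

Since $K\ge6$, we have $(1+2/K)^{-1}\le1-3/(2K)$, and the result follows. ∎

## 5. Necessary conditions for convergence

In this section all components of $\phi$ are $-\infty$, and $F=0$. We say that a sweep *diverges* if repeating it gives unbounded iterates for some $x^0$.

Put $\hat A=I-J$ and $Q_j=E_{\{j\}}\hat A$. Since $\hat A_{jj}=1$, each $Q_j$ is an idempotent of rank one.

For $U\subset S$ and $P\subset U\times(S\setminus U)$, let $J_P$ agree with $J$ on $P$ and vanish elsewhere. Consider the splitting $A=B-C$ with $B=D(I-J_P)$. After a permutation, $B$ is triangular with positive diagonal. Also $\langle A\rangle=\langle B\rangle-|C|$, where $\langle\cdot\rangle$ denotes the comparison matrix. These are therefore $H_+$-compatible splittings in the sense of [2].

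Since $J_P^2=0$, the step with this splitting and weight $E_U$ has iteration matrix

$$M_{U,P}=I-E_U\hat A-J_P\hat A=I-\sum_{j\in U}Q_j+\sum_{(i,j)\in P}Q_iQ_j. \tag{5.1}$$

Write $M_U=M_{U,\emptyset}$. This is a Jacobi step, and for $U=\{j\}$ it is also a Schwarz step. We use the three families

$$\mathcal M_0=\{M_{\{j\}}\},\qquad\mathcal M_1=\{M_U\},\qquad\mathcal M_2=\{M_{U,P}\}.$$

A product of steps is *covering* if its sets $U$ cover $S$. A covering product is the iteration matrix of a sweep, and that sweep diverges if the spectral radius exceeds $1$.

**Lemma 5.1.** *Let $\mathcal M$ be one of these three families. If no sweep of steps from $\mathcal M$ diverges, then every product of members of $\mathcal M$ has spectral radius at most $1$.*

**Proof.** Suppose that a product $\Pi$ has $\rho(\Pi)>1$. Over $\mathbb C$, bring $\mathcal M$ simultaneously to block triangular form with irreducible diagonal blocks. Choose a diagonal block, of size $r$, in which $\Pi$ has spectral radius greater than $1$. Let $\pi(X)$ denote that block of $X$. Each $\pi(Q_j)$ is an idempotent of rank at most one. By Burnside's theorem, the images of the products, including the empty product, span all $r\times r$ matrices.

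We claim that some covering product has nonzero image. If $r\ge2$, then $\pi(M_{\{j\}})\ne0$ for all $j$. For any nonzero $r\times r$ matrices $X,Y$, the spanning property gives a product $Z$ with $X\pi(Z)Y\ne0$. Joining the matrices $M_{\{j\}}$ successively in this way proves the claim.

If $r=1$, then every $\pi(Q_j)$ is $0$ or $1$. If $\mathcal M=\mathcal M_0$, or if at most one $\pi(Q_j)$ equals $1$, then (5.1) shows that every step has image $0$ or $1$. This contradicts the choice of the block. Otherwise $M_S\in\mathcal M$ is covering, and $\pi(M_S)=1-\sum_j\pi(Q_j)\ne0$.

The images of the covering products thus span a nonzero two-sided ideal of the full matrix algebra. Hence $I=\sum_ac_a\pi(Z_a)$ for finitely many covering products $Z_a$. Since $\rho(\pi(\Pi))>1$, the sequence

$$\operatorname{tr}\pi(\Pi^N)=\sum_ac_a\operatorname{tr}\pi(Z_a\Pi^N),\qquad N\ge1,$$

is unbounded. Therefore $|\operatorname{tr}\pi(Z_a\Pi^N)|>r$ for some $a$ and $N$. The covering product $Z_a\Pi^N$ then has spectral radius greater than $1$, a contradiction. ∎

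The next lemma is a finite-dimensional form of the change of density of Johnson and Jones [20].

**Lemma 5.2.** *If $X$ has operator norm at most $c$ in an absolute norm, then $\nu(X)\le K_Gc$.*

**Proof.** Let $0<s<\nu(X)$. Let $\Lambda$ range over the nonnegative diagonal matrices of trace one, and $Y$ over the symmetric positive semidefinite matrices of trace one.

No matrix $X^T\Lambda X-s^2\Lambda$ is negative definite. Otherwise $\Lambda$ would be positive definite and $\|\Lambda^{1/2}X\Lambda^{-1/2}\|<s$. Hence

$$\min_\Lambda\max_Y\ \operatorname{tr}\big(\Lambda(XYX^T-s^2Y)\big)\ge0 .$$

By the minimax theorem, some $Y$ satisfies $(XYX^T)_{jj}\ge s^2Y_{jj}$ for all $j$. Writing $Y=\sum_av_av_a^T$, we obtain the componentwise inequality

$$\Big(\sum_a|Xv_a|^2\Big)^{1/2}\ge s\Big(\sum_a|v_a|^2\Big)^{1/2}.$$

The vector on the right is nonzero, so Lemma 2.4 gives $s\le K_Gc$. ∎

**Theorem 5.3.** *Let $A$ have positive diagonal, and apply Algorithm 1 to $Ax=0$.*

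1. *If $\nu(J)\ge5$, some sweep of Jacobi steps whose weights have entries $0$ or $1$ diverges.*
2. *If $A$ is two-cyclic and $\nu(J)\ge9$, some Schwarz sweep with one-point subdomains, repetitions allowed, diverges.*
3. *If $\rho(|J|)>8$, some sweep of $H_+$-compatible splittings whose weights have entries $0$ or $1$ diverges.*

**Proof.** In each part, assume that no sweep from the relevant family diverges. Lemmas 5.1 and 2.3 then give, for each $\varepsilon>0$, a norm $\|\cdot\|_\varepsilon$ in which all steps of the family have norm at most $1+\varepsilon$. Below, $\Theta$ denotes a diagonal matrix with entries $\pm1$.

*Part 1.* Use $\mathcal M_1$. Write $\Theta=E_U-E_{S\setminus U}$. Then $\Theta\hat A=M_{S\setminus U}-M_U$, so $\|\Theta\hat A\|_\varepsilon\le2(1+\varepsilon)$. The norm $\|x\|_*=\max_\Theta\|\Theta x\|_\varepsilon$ is absolute, and

$$\|\hat Ax\|_*\le2(1+\varepsilon)\|x\|_\varepsilon\le2(1+\varepsilon)\|x\|_* .$$

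Apply Lemma 5.2 and let $\varepsilon\to0$. This gives $\nu(J)\le1+\nu(\hat A)\le1+2K_G<5$.

*Part 2.* Use $\mathcal M_0$. If $U$ lies in one of the two classes $S_1,S_2$, then $Q_iQ_j=0$ for distinct $i,j\in U$. Hence $M_U=\prod_{j\in U}M_{\{j\}}$, and its norm is at most $(1+\varepsilon)^n$. Splitting both classes according to the signs of $\Theta$ expresses $\Theta\hat A$ as a signed sum of four such matrices. The argument of part 1 now gives $\nu(J)\le1+4K_G<9$.

*Part 3.* Use $\mathcal M_2$, and let $Z$ be any matrix with $|Z|=|J|$. Given $U$, divide $U\times(S\setminus U)$ into the set $P$ where $Z_{ij}=J_{ij}$ and its complement $P'$. By (5.1),

$$E_UZE_{S\setminus U}\hat A=M_{U,P'}-M_{U,P}.$$

Since $Z$ has zero diagonal, the average of $E_UZE_{S\setminus U}$ over all $U$ is $Z/4$. Therefore

$$\|Z\hat A\|_\varepsilon\le8(1+\varepsilon). \tag{5.2}$$

Choose $w\ge0$, $w\ne0$, with $w^T|J|=\rho(|J|)w^T$. Given $x$, put $v=|J|\,|\hat Ax|$. Every vector $\Theta v$ has the form $Z\hat Ax$ with $|Z|=|J|$.

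The average of $\Theta_{jj}(\hat A\Theta v)_j$ over all $\Theta$ equals $v_j$. Hence some $x'=\Theta v$ satisfies

$$w^T|\hat Ax'|\ge w^Tv=\rho(|J|)\,w^T|\hat Ax| .$$

By (5.2), also $\|x'\|_\varepsilon\le8(1+\varepsilon)\|x\|_\varepsilon$. Iterate this construction, starting from the $j$th coordinate vector with $w_j>0$, for which $w^T|\hat Ax|>0$. Comparing the two growth rates gives $\rho(|J|)\le8(1+\varepsilon)$. Now let $\varepsilon\to0$. ∎

It remains to show that the logarithm is needed. The example is a variant of the classical one for triangular truncation; compare [11,12].

**Theorem 5.4.** *Let $n\ge2$ and $c>\pi/\ln n$. There is a two-cyclic matrix $A=I-J$, with $J$ skew-symmetric and $\|J\|\le c$, for which the Schwarz sweep $\{1\},\{2\},\dots,\{n\}$ applied to $Ax=0$ diverges.*

**Proof.** Put $\delta=2c/\pi$. Let $J_{ij}=\delta/(i-j)$ if $i-j$ is odd, and $J_{ij}=0$ otherwise. This Toeplitz matrix has a symbol of modulus

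$$2\delta\,\Big|\sum_{k=1,3,5,\dots}\frac{\sin k\omega}k\Big|\le\frac{\pi\delta}2 ,$$

so $\|J\|\le c$. Write $J=L-L^T$, with $L\ge0$ strictly lower triangular. The iteration matrix of the sweep is $-(I-L)^{-1}L^T$.

The sum of $1/k$ over odd $k\le a$ is at least $\frac12\ln(a+1)$. Hence the $i$th row sum of $L+L^T$ is at least

$$\frac\delta2\ln\big(i(n-i+1)\big)\ge\frac\delta2\ln n=1+\eta,\qquad\eta>0 .$$

Thus $L^T\mathbf 1\ge(I-L)\mathbf 1+\eta\mathbf 1$. Since $(I-L)^{-1}\ge I$ entrywise,

$$(I-L)^{-1}L^T\mathbf 1\ge(1+\eta)\mathbf 1 .$$

The matrix on the left is nonnegative, so its spectral radius is at least $1+\eta$. ∎

Theorems 3.5, 5.3 and 5.4 combine as follows.

**Corollary 5.5.** *Let $J$ have zero diagonal and $\nu(J)>0$. Let $s(J)$ be the supremum of those $s\ge0$ with the following property: for every $A=I-tJ$ with $0\le t\le s$, Algorithm 1 with arbitrary Jacobi and Schwarz steps is well defined and converges for all $\phi,F,x^0$. Then*

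$$\frac1{6\ln(24n)}\le s(J)\,\nu(J)\le5 .$$

*For every $n\ge2$, both bounds are attained up to absolute constant factors.*

**Proof.** The bounds are Theorems 3.5 and 5.3(1). The matrices of Theorem 5.4 are positive multiples of one nonzero skew-symmetric matrix, for which $s(J)\nu(J)\le\pi/\ln n$. For $J\ge0$ with $\rho(J)>0$, Theorem 3.5 gives $s(J)\ge1/\rho(J)\ge1/\nu(J)$. ∎

**Remark 5.1.** If only Schwarz steps are admitted, a structural assumption such as the one in Theorem 5.3(2) is needed. The matrix $A=\frac12(I+\mathbf 1\mathbf 1^T)$ is symmetric positive definite, so every fixed Schwarz sweep converges, although $\nu(J)=(n-1)/2$.
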